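\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\PA}{\mathsf{PA}}
\newcommand{\PCTL}{\mathsf{PCTL}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Prob}{\mathit{Prob}}
\newcommand{\val}{\mathit{val}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\zin}{z_{\mathrm{in}}}

\title{$\PCTL^*$ Equivalence for Probabilistic Automata:\\ A One-Step Bisimulation and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Zhang, Godskesen and Nielson characterized $\PCTL^*$ equivalence on probabilistic automata as the limit of a sequence of bisimulations that quantify over schedulers and sets of paths. They left the decision problem open. For finite automata we give a characterization by a single bisimulation, which matches one transition at a time against an inductively defined family of functions. We then use it to settle the decision problem. On finite automata with rational probabilities, $\PCTL^*$ equivalence is $\Pi^0_1$-complete, hence undecidable. This remains true when the number of states is a suitable constant and the two states compared are known to be $\PCTL$ equivalent. The same holds for $\PCTL^*$ without the next operator, and for the preorders induced by the safe fragments of both logics. In contrast, if no scheduler gives positive probability to a single infinite sequence of labels, then $\PCTL^*$ equivalence on a finite automaton coincides with strong probabilistic bisimilarity.
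\end{abstract}

\section{Introduction}

Probabilistic automata ($\PA$s)~\cite{SL95} model systems that make both nondeterministic and random choices. Their properties are commonly specified in the logics $\PCTL$ and $\PCTL^*$~\cite{BdA95}. Before checking such properties one would like to merge as many states as the logic permits. Strong probabilistic bisimilarity is sound for this purpose~\cite{SL95} and can be computed in polynomial time~\cite{CS02}, but it may separate states that satisfy the same formulas.

Song, Zhang, Godskesen and Nielson~\cite{SZGN13} found a bisimulation that is also complete for $\PCTL^*$. It is the intersection $\sim$ of a decreasing sequence of relations $\sim_i$, where $\sim_i$ compares the probabilities that schedulers can give to sets of paths of length $i$. On a finite automaton the sequence is eventually constant. Two questions remain. Can the sequence be replaced by one condition on single transitions? And can the relation be computed? The second question is the future work proposed in~\cite[Section~10]{SZGN13}.

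An example from~\cite{SZGN13} shows what a one-step condition has to take into account. Let $s$ have the two transitions $(0.3,0.3,0.4)$ and $(0.5,0.4,0.1)$ to three differently labelled states $s_1,s_2,s_3$. Let $r$ have the same label and transitions, and also the transition $(0.4,0.3,0.3)$. If the $s_i$ are absorbing, every path formula has probability $0$ or $1$ at each of them, and the extra transition never improves on the others. Now suppose that some path formula has probabilities $0.6$, $0$ and $0.5$ at $s_1,s_2,s_3$. One step earlier, $r$ achieves $0.39$ and $s$ only $0.38$. So the equivalence of $s$ and $r$ depends on \emph{which numbers} occur as optimal probabilities at their successors. We describe these numbers by a recursion, and show that the recursion can simulate a counter machine.

All automata in this paper are finite, and probabilities are rational in algorithmic statements. The contributions are the following.
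\begin{itemize}
\item We define \emph{value bisimulation}, which mentions neither paths nor schedulers, and prove that the largest value bisimulation is $\PCTL^*$ equivalence. Equivalent states also have the same optimal probability for every Borel property of the sequence of equivalence classes visited (Theorem~\ref{thm:char}).
\item If no infinite sequence of labels can have positive probability, then strong probabilistic bisimilarity is already complete for $\PCTL^*$, and equivalence is decidable in polynomial time (Theorem~\ref{thm:atomless}).
\item Our main result is that in general $\PCTL^*$ equivalence is $\Pi^0_1$-complete. This holds for a fixed number of states, even when the two states compared are $\PCTL$ equivalent and are the only two states that share a label (Theorems~\ref{thm:reduction} and~\ref{thm:main}). Consequently there is no computable bound on the index at which the sequence $\sim_i$ becomes constant.
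\item The same construction gives $\Pi^0_1$-completeness for $\PCTL^*$ without next, and for the preorders induced by the safe fragments of the two logics (Theorem~\ref{thm:weak}).
\end{itemize}

\paragraph{Organization of the paper.}
Sections~\ref{sec:pre} and~\ref{sec:pa} fix notation and recall the model and the logics. Section~\ref{sec:value} introduces value bisimulation and proves the two characterizations. Section~\ref{sec:undec} proves undecidability, and Section~\ref{sec:weak} transfers it to weak bisimulation and to simulations. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

\paragraph{Distributions.}
Let $S$ be a finite set. For a probability distribution $\mu$ on $S$ and $f:S\to\mathbb R$ we write $\mu(f)=\sum_s\mu(s)f(s)$. The Dirac distribution at $s$ is $\mathcal D_s$.

\paragraph{Sets of paths.}
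A path is an element $\omega=\omega[0]\omega[1]\cdots$ of $S^\omega$, which carries the product topology. A set of paths is clopen iff membership in it depends on a bounded number of initial coordinates. For $A\subseteq S^\omega$ put $s^{-1}A=\{\omega\mid s\omega\in A\}$.

Given an equivalence $\Rel$ on $S$, call $A$ \emph{$\Rel$ closed} if membership in $A$ depends only on the sequence of classes visited. The projection $S^\omega\to(S/\Rel)^\omega$ has a continuous section. Hence the Borel $\Rel$ closed sets are exactly the preimages of the Borel subsets of $(S/\Rel)^\omega$.

\section{Probabilistic automata and their logics}\label{sec:pa}

\subsection{Probabilistic automata}

A $\PA$ consists of a finite set $S$ of states, a finite set of transitions $s\to\mu$ from states to distributions on $S$, and a labelling $L$ of the states by sets of atomic propositions. Every state has at least one transition. A state $s$ is \emph{absorbing} if its only transition is $s\to\mathcal D_s$.

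A \emph{scheduler} $\sigma$ assigns to each nonempty finite sequence of states a distribution on the transitions of its last state. Together with a starting state $s$ it induces a Borel probability measure $\Prob_{\sigma,s}$ on $S^\omega$. For $f:S\to\mathbb R$ and a Borel set $A$ define
\[
H_s(f)=\max_{s\to\mu}\mu(f),\qquad \val_A(s)=\sup_\sigma\Prob_{\sigma,s}(A).
\]
The next lemma is standard.

\begin{lem}\label{lem:val}\leavevmode
\begin{enumerate}
\item $\val_A(s)=H_s(\val_{s^{-1}A})$ for every Borel set $A$.
\item If $A_0\supseteq A_1\supseteq\cdots$ are clopen with intersection $A$, then $\val_A(s)=\lim_k\val_{A_k}(s)$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) The first choice of a scheduler is a convex combination of transitions of $s$. Its continuations from the different successors can be chosen independently of each other and of that choice.

(2) Let $c$ be the limit; clearly $\val_A(s)\le c$. The schedulers form a product of simplices, which is compact, and $\sigma\mapsto\Prob_{\sigma,s}(A_k)$ is continuous. So the sets $\{\sigma\mid\Prob_{\sigma,s}(A_k)\ge c\}$ are nonempty, closed and decreasing. A scheduler in their intersection gives $A$ probability at least $c$.
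\end{proof}

\subsection{$\PCTL^*$ and its fragments}

The state formulas $\varphi$ and path formulas $\psi$ of $\PCTL^*$ are given by
\[
\varphi::=a\mid\varphi\wedge\varphi\mid\neg\varphi\mid\mathcal P_{\bowtie\theta}(\psi),\qquad
\psi::=\varphi\mid\psi\wedge\psi\mid\neg\psi\mid\X\psi\mid\psi\U\psi,
\]
where $a$ is an atomic proposition, ${\bowtie}\in\{<,\le,\ge,>\}$ and $\theta\in[0,1]$. Path formulas are interpreted as in LTL. A state $s$ satisfies $\mathcal P_{\bowtie\theta}(\psi)$ iff $\Prob_{\sigma,s}(\{\omega\mid\omega\models\psi\})\bowtie\theta$ for all $\sigma$.

We use the fragments of~\cite{SZGN13}. In $\PCTL$ the path formulas are $\X\varphi$, $\varphi_1\U\varphi_2$ and the step-bounded $\varphi_1\U^{\le k}\varphi_2$. The logic $\PCTL^*_{\backslash\X}$ omits $\X$. The logic $\PCTL^{*-}$ omits $\U$, and $\PCTL^{*-}_i$ moreover allows at most $i$ nested $\X$ operators in a path formula, not counting those inside its state subformulas. We write $s\sim_{\mathcal L}r$ if $s$ and $r$ satisfy the same state formulas of the logic $\mathcal L$.

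We need the following facts about model checking (\cite{BdA95}; see also \cite[Section~10.6]{BK08}). On a finite $\PA$, a path formula defines an $\omega$-regular set of paths. The supremum and infimum of its probability over all schedulers are attained. If the transition probabilities are rational, these extrema are rational and computable. On such a $\PA$ it therefore suffices to use rational thresholds, and $\PCTL^*$ model checking is decidable.

\subsection{Known bisimulations}

An equivalence $\Rel$ is a \emph{strong probabilistic bisimulation}~\cite{SL95} if, whenever $s\,\Rel\,r$, the labels of $s$ and $r$ agree and each $s\to\mu$ coincides on all classes of $\Rel$ with a convex combination of transitions of $r$. The largest such relation is denoted by $\sim_{\mathsf P}$.

The main theorem of~\cite[Section~4.3]{SZGN13} states that the strong $i$-depth bisimilarity $\sim_i$ defined there equals $\sim_{\PCTL^{*-}_i}$, and that ${\sim}=\bigcap_i{\sim_i}$ equals $\sim_{\PCTL^*}$. We work directly with the logical equivalences, so our proofs do not depend on that theorem.

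\section{A one-step strong bisimulation}\label{sec:value}

\subsection{Value bisimulation}

\begin{defi}\label{def:value}
Let $\Rel$ be an equivalence on $S$. The \emph{value sets} $V_\Rel(C)\subseteq[0,1]$, for $C\in S/\Rel$, and the \emph{$\Rel$-tests} are generated inductively by three rules.
\begin{enumerate}
\item Every $V_\Rel(C)$ contains $0$ and $1$.
\item A function $f:S\to[0,1]$ is an $\Rel$-test if on each class $C$ it is constant with value in $V_\Rel(C)$.
\item If $f$ is an $\Rel$-test and $s\in C$, then $H_s(f)\in V_\Rel(C)$.
\end{enumerate}
We call $\Rel$ a \emph{value bisimulation} if $s\,\Rel\,r$ implies that $L(s)=L(r)$ and that, for every $\Rel$-test $f$ and every $s\to\mu$, there is $r\to\nu$ with $\nu(f)\ge\mu(f)$.
\end{defi}

By symmetry, the condition on transitions says that $H_s(f)=H_r(f)$. When $\Rel$ is the identity we write $V(s)$ for $V_\Rel(\{s\})$ and speak simply of \emph{tests}. An absorbing state has $V(s)=\{0,1\}$.

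\begin{lem}\label{lem:tests}
For an equivalence $\Rel$ the following are equivalent.
\begin{enumerate}
\item[(a)] $H_s(f)=H_r(f)$ whenever $s\,\Rel\,r$ and $f$ is an $\Rel$-test.
\item[(b)] $\val_A$ is constant on classes for every clopen $\Rel$ closed set $A$.
\item[(c)] $\val_A$ is constant on classes for every Borel $\Rel$ closed set $A$.
\end{enumerate}
If they hold, the $\Rel$-tests are exactly the functions $\val_A$ with $A$ clopen and $\Rel$ closed.
\end{lem}
\begin{proof}
(a)$\Rightarrow$(b). We show that $\val_A$ is an $\Rel$-test, by induction on the number $k$ of initial coordinates on which $A$ depends. For $k=0$ it is the constant $0$ or $1$. Let $k>0$ and let $C$ be a class. The set $s^{-1}A$ is the same for all $s\in C$, is $\Rel$ closed, and depends on $k-1$ coordinates. So $f=\val_{s^{-1}A}$ is an $\Rel$-test. By Lemma~\ref{lem:val}(1), $\val_A(s)=H_s(f)$. This number lies in $V_\Rel(C)$, and by (a) it does not depend on $s\in C$.

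(b)$\Rightarrow$(a). Let $V'(C)$ be the set of values taken on $C$ by the functions $\val_A$ with $A$ clopen and $\Rel$ closed. It contains $0$ and $1$. Suppose that $f$ is constant on each class $C$ with a value in $V'(C)$, witnessed by a set $A_C$. Put
\[
A=\bigcup_C\{\omega\in A_C\mid\omega[0]\in C\},\qquad A'=\{s\omega\mid s\in S,\ \omega\in A\}.
\]
Both sets are clopen and $\Rel$ closed. We have $\val_A=f$, and $\val_{A'}(s)=H_s(f)$ for all $s$. Hence $H_s(f)$ depends only on the class $C$ of $s$ and belongs to $V'(C)$. By induction on the rules of Definition~\ref{def:value}, $V_\Rel(C)\subseteq V'(C)$ for all $C$. This proves (a), and also that every $\Rel$-test is of the form $\val_A$.

(b)$\Rightarrow$(c). A closed subset of $(S/\Rel)^\omega$ is a decreasing intersection of clopen sets. By Lemma~\ref{lem:val}(2), $\val_K$ is therefore constant on classes whenever $K$ is the preimage of a closed set. Every Borel probability measure on a metric space is inner regular with respect to closed sets~\cite[Theorem~17.10]{Kec95}. Apply this to the image of each $\Prob_{\sigma,s}$ in $(S/\Rel)^\omega$ and exchange the two suprema. We get $\val_A(s)=\sup_K\val_K(s)$, where $K$ ranges over the preimages of closed sets that are contained in $A$. This gives (c).

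The implication (c)$\Rightarrow$(b) is trivial.
\end{proof}

\begin{thm}\label{thm:char}
On a finite $\PA$, the relation $\sim_{\PCTL^*}$ is the largest value bisimulation and equals $\sim_{\PCTL^{*-}}$. If $s\sim_{\PCTL^*}r$, then $\val_A(s)=\val_A(r)$ for every Borel $\sim_{\PCTL^*}$ closed set $A$.
\end{thm}
\begin{proof}
Let $\Rel$ be a value bisimulation. We show by induction that every state formula defines a union of classes. The only nontrivial case is $\mathcal P_{\bowtie\theta}(\psi)$. By the induction hypothesis, the set $A$ defined by $\psi$ is $\Rel$ closed. Lemma~\ref{lem:tests}, applied to $A$ and to its complement, shows that related states have the same largest and the same smallest probability of $A$. These extrema are attained, so they determine the truth of the formula. Thus $\Rel\subseteq{\sim_{\PCTL^*}}\subseteq{\sim_{\PCTL^{*-}}}$.

It remains to show that $\Rel={\sim_{\PCTL^{*-}}}$ is a value bisimulation. Related states have equal labels. Each of the finitely many classes is defined by a $\PCTL^{*-}$ formula, namely a conjunction of formulas separating it from the other classes. So every clopen $\Rel$ closed set $A$ is defined by a path formula $\psi$ of $\PCTL^{*-}$. Related states agree on $\mathcal P_{\le\theta}(\psi)$ for all $\theta$, hence on $\val_A$. Now apply Lemma~\ref{lem:tests}.
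\end{proof}

\subsection{Atomless automata}

Call a $\PA$ \emph{atomless} if, for every state, every scheduler and every infinite sequence of labels, the paths carrying that sequence have probability $0$. For example, this holds if the support of every transition contains two differently labelled states.

\begin{thm}\label{thm:atomless}
On a finite atomless $\PA$ we have ${\sim_{\PCTL^*}}={\sim_{\mathsf P}}$. In particular, $\PCTL^*$ equivalence is decidable in polynomial time on atomless $\PA$s with rational probabilities.
\end{thm}
\begin{proof}
Every strong probabilistic bisimulation is a value bisimulation, which gives one inclusion. For the other, let $\Rel={\sim_{\PCTL^*}}$. We first show that every $V_\Rel(C)$ is dense in $[0,1]$.

Fix $s\in C$ and $\varepsilon>0$. A finite sequence of classes determines a clopen set of paths, its cylinder. The sequences whose cylinder has value greater than $\varepsilon$ at $s$ form a finitely branching tree. By Lemma~\ref{lem:val}(2), an infinite branch would be a sequence of classes with value at least $\varepsilon$. This is impossible in an atomless $\PA$, since a class determines a label. So for some $k$ all cylinders of length $k$ have value at most $\varepsilon$ at $s$. Start from the empty set and add these cylinders one at a time. The value at $s$ rises from $0$ to $1$, in steps of at most $\varepsilon$ because $\val_{A\cup A'}\le\val_A+\val_{A'}$. By Lemma~\ref{lem:tests}, all intermediate values lie in $V_\Rel(C)$.

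Let $s\,\Rel\,r$. By density and continuity, $H_s(f)=H_r(f)$ for every $f:S\to[0,1]$ that is constant on classes. After scaling and adding constants, this holds for all real $f$ that are constant on classes. Project the transitions of $s$ and of $r$ to $S/\Rel$. The two convex hulls have the same support function, so they are equal. Hence $\Rel$ is a strong probabilistic bisimulation. The last claim follows because $\sim_{\mathsf P}$ is computable in polynomial time~\cite{CS02}.
\end{proof}

\section{Undecidability of strong bisimulation}\label{sec:undec}

In the presence of absorbing states the value sets can have gaps, and we use these to compute. The difficulty is that a test chooses its values at different states independently. A configuration must therefore be stored in a single number, and the only operations available on it are monotone, convex and nonexpansive.

We store a configuration in the positions of five digits of a number. To perform a step, we guess these positions using the values at auxiliary states. Wrong guesses cannot be prevented. We arrange that each of them does nothing, or leaves a permanent mark on the number, or lowers a potential that can never rise again. A final test excludes the last two possibilities.

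\subsection{Min-systems}

It is convenient to use the coordinate $10-20v$ in place of a probability $v$, so that maxima become minima, and to truncate it at $1$. Put
\[
\zeta(v)=\min\{1,\,10-20v\},\qquad\text{so that }\zeta(0)=1\text{ and }\zeta(1)=-10 .
\]

\begin{defi}\label{def:system}
A \emph{min-system} consists of a finite set $U$ of variables and, for each $u\in U$, a function $\Psi_u:\mathbb R^U\to\mathbb R$ given as the minimum of finitely many \emph{pieces}. A piece is either a \emph{copy} $\xi\mapsto\xi_v$, or an affine function $\xi\mapsto c_0+\sum_vc_v\xi_v$ with rational coefficients such that
\[
0\le c_0\le1,\qquad c_v\ge0,\qquad \sum_{v\in U}c_v\le\tfrac14 .
\]
No piece of $\Psi_u$ may depend on $\xi_u$. The \emph{ranges} $Z_u$ are the least sets containing $1$ and $-10$ such that
\begin{enumerate}
\item[(i)] $\min\{1,\Psi_u(\xi)\}\in Z_u$ for every $\xi\in\prod_vZ_v$, and
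\item[(ii)] $Z_v\subseteq Z_u$ if the copy of $\xi_v$ is a piece of $\Psi_u$.
\end{enumerate}
\end{defi}

\begin{lem}\label{lem:realize}
From a min-system one can compute a $\PA$ with rational probabilities and state set $U\cup\{\top,\bot\}$ such that $\zeta(V(u))=Z_u$ for all $u\in U$. The states $\top$ and $\bot$ are absorbing, and no other state can return to itself in one step.
\end{lem}
\begin{proof}
For $u\in U$, list the constant $1$ and all functions obtained from a piece of $\Psi_u$ by substituting $1$ for some, possibly none, of its variables. Since the coefficients are nonnegative, the minimum of the list at $\xi$ is $\min\{1,\Psi_u(\xi')\}$, where $\xi'_v=\min\{1,\xi_v\}$.

Give $u$ the transition $\mathcal D_\bot$ and one transition for each member of the list. For a copy of $\xi_v$ it is $\mathcal D_v$. For an affine member $c_0+\sum_vc_v\xi_v$, with $c=\sum_{v\in U}c_v$, it is
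\[
\mu(v)=c_v\quad(v\in U),\qquad \mu(\top)=\frac{1-c}2-\frac{c_0}{20},\qquad \mu(\bot)=\frac{1-c}2+\frac{c_0}{20}.
\]
This is a distribution, as $c\le1/4$ and $0\le c_0\le5/4$.

Let $f$ be a test, so that $f(\top),f(\bot)\in\{0,1\}$. There are three cases.
\begin{itemize}
\item If $f(\bot)=1$, then $H_u(f)=1$ and $\zeta(H_u(f))=-10$.
\item If $f(\top)=f(\bot)=0$, then either $H_u(f)\le1/4$, so that $\zeta(H_u(f))=1$, or $H_u(f)=f(v)$ for a variable $v$ whose copy is a piece of $\Psi_u$.
\item If $f(\top)=1$ and $f(\bot)=0$, the distribution above satisfies
\[
10-20\mu(f)=c_0+\sum_vc_v\bigl(10-20f(v)\bigr).
\]
Hence $\zeta(H_u(f))=\min\{1,\Psi_u(\xi)\}$ with $\xi_v=\zeta(f(v))$.
\end{itemize}
By induction, $\zeta(V(u))\subseteq Z_u$. Conversely, the sets $\zeta(V(u))$ contain $1$ and $-10$, and they satisfy (i) by the third case. They also satisfy (ii): if $u\to\mathcal D_v$ and the test $f$ vanishes outside $v$, then $H_u(f)=f(v)$.
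\end{proof}

\subsection{Tokens and guesses}

Fix $B=100$ and $\beta=B^5$. For $1\le i\le5$, a \emph{token of colour $i$} is a number $B^{-i}\beta^k$ with $k\in\ZZ$. Every integer power of $B$ has exactly one colour, and the powers of $\beta$ have colour $5$. Let
\[
W=\bigcup_{k\in\ZZ}[0.05B^k,\,0.15B^k],\qquad W^*=\{0\}\cup\bigcup_{k\in\ZZ}[0.05B^k,\,0.2B^k].
\]
For $1\le i\le 6$, an \emph{$i$-form} of a number $R$ is a representation
\[
R=\sum_{l=i}^5t_l-w,
\]
where $w\in W^*$ and each $t_l$ is $0$ or a token of colour $l$. We abbreviate $1$-form to \emph{form}. Multiplication by a power of $\beta$ preserves colours, $W$ and $W^*$. A sum of distinct tokens is at most $1.02$ times the largest of them.

\begin{lem}\label{lem:lead}
Consider an $i$-form of $R$ with $i\le5$, and a token $p$ of colour $i$. If $p/20\le R<2p$, then $t_i=p$ and $R\ge0.8p$.
\end{lem}
\begin{proof}
Since $R>0$, the form has a largest token $t$, and $w<1.02t$. The set $W^*$ does not meet the interval $(0.2t,5t)$, so $w\le0.2t$ and $0.8t\le R\le1.02t$. Thus $t/p$ is a power of $B$ between $1/21$ and $2.5$. It follows that $t=p$, and the colour shows that this token is $t_i$.
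\end{proof}

A \emph{guess} is a tuple $(p_1,\dots,p_5)$ in which $p_i$ is $0$ or a token of colour $i$, and $p_i\ge Bp_{i+1}$ for $i<5$. Fix a guess and \emph{multipliers} $g_1,\dots,g_5\in\{\beta^{-k}\mid k\ge0\}$. We want an operation that multiplies each $t_i$ by $g_i$ when the guess is correct. Put
\[
K_i=\beta^i,\quad M_i=\beta^{18-2i}\quad(1\le i\le6),\qquad N_i=\beta^{17-2i}\quad(1\le i\le5).
\]
Thus $K_6=M_6$, $N_i=\beta M_{i+1}$ and $M_i=\beta N_i$. Let $F_6(R)=K_6R$, and for $i=5,\dots,1$ define
\begin{equation}\label{eq:F}
\begin{aligned}
E_i(R)&=g_ip_i+F_{i+1}(R-p_i),\\
F_i(R)&=\min\bigl\{K_iR,\ M_iR,\ N_i(R-p_i/10),\ E_i(R)\bigr\}.
\end{aligned}
\end{equation}

\begin{lem}\label{lem:level}
Let $1\le i\le5$ and $p=p_i$.
\begin{enumerate}
\item[(a)] If $R\ge2p$, then $F_i(R)=K_iR$.
\item[(b)] If $R\le-p/20$, then $F_i(R)=M_iR$.
\item[(c)] If $|R|<p/20$, then $F_i(R)\in\{K_iR,M_iR\}$ or $-F_i(R)\in W$.
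\item[(d)] If $R\ge p/2$, then $F_i(R)=\min\{K_iR,E_i(R)\}$.
\end{enumerate}
\end{lem}
\begin{proof}
Unfolding \eqref{eq:F} expresses $E_i(R)$ as a minimum of terms $c+\kappa(R-\pi)$ with $c\ge0$, $K_{i+1}\le\kappa\le M_{i+1}$ and $\pi\le p_i+\dots+p_5\le1.1p$. Hence
\begin{equation}\label{eq:E}
E_i(R)\ge\min\{K_{i+1}(R-1.1p),\ M_{i+1}(R-1.1p)\}.
\end{equation}

(d) Here $R\ge0$ and $R-p/10\ge0.8R$. So the second and third terms of the minimum in \eqref{eq:F} are at least $K_iR$.

(a) We have $R-1.1p\ge0.45R\ge 0$. By \eqref{eq:E}, $E_i(R)\ge0.45\beta K_iR\ge K_iR$. Now use (d).

(b) Here $R\le0$ and $R-1.1p\ge23R$. So the first, third and fourth terms are at least $23N_iR$, which is at least $M_iR$.

(c) Here $p$ is a token. The third term is $-w'$ with $0.05N_ip<w'<0.15N_ip$, so $w'\in W$. By \eqref{eq:E}, $E_i(R)\ge-1.15M_{i+1}p>-w'$. The minimum is therefore one of the first three terms.
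\end{proof}

\begin{lem}\label{lem:step}
Let $z=t_1+\dots+t_5-w$ be a form. For every guess, one of the following holds.
\begin{enumerate}
\item $F_1(z)=\sum_{l<j}g_lt_l-w'$ for some $1\le j\le5$ and $w'\in W$.
\item $F_1(z)=\sum_{l<j}g_lt_l+\sum_{l\ge j}\kappa t_l-\kappa w$ for some $1\le j\le6$ and $\kappa\in\{K_j,M_j\}$, and $p_l=t_l$ for all $l<j$.
\end{enumerate}
Moreover, if $p_l=t_l>0$ for all $l$ and $w\le t_5/5$, then $F_1(z)=\sum_{l=1}^5g_lt_l-K_6w$.
\end{lem}
\begin{proof}
Let $R_i=\sum_{l\ge i}t_l-w$. Suppose we know that $p_l=t_l$ for $l<i$ and that
\[
F_1(z)=\sum_{l<i}g_lt_l+F_i(R_i).
\]
This is true for $i=1$. If $i=6$, or if $R_i$ falls under one of the cases (a)--(c) of Lemma~\ref{lem:level}, we obtain one of the two alternatives with $j=i$. Otherwise $p_i>0$ and $p_i/20\le R_i<2p_i$. By Lemma~\ref{lem:lead}, $p_i=t_i$ and case (d) applies. Either $F_i(R_i)=K_iR_i$, which gives the second alternative with $j=i$, or $F_i(R_i)=g_it_i+F_{i+1}(R_{i+1})$, and we continue with $i+1$.

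Under the hypotheses of the last claim, $R_i\ge0.8t_i$ for all $i\le5$, so (d) applies at every level. Downward induction on $i$ gives
\[
E_i(R_i)=\sum_{l\ge i}g_lt_l-K_6w\le1.02t_i<K_iR_i
\]
and therefore $F_i(R_i)=E_i(R_i)$.
\end{proof}

\subsection{Initial values}

Every correct step enlarges $w$ relative to the tokens. A long computation must therefore start with a very small $w$, and its size has to be tied exactly to that of the tokens. We generate the numbers $t-t^2/5$ for this purpose. Let
\[
Y=\{\beta^{-k},\,-10\beta^{-k}\mid k\ge0\},\qquad
G(x,y)=\min\Bigl\{x,\ \frac y\beta,\ \frac y\beta+\frac{x-y/10}\beta,\ \frac y\beta+\frac{x-y}{\beta^2}\Bigr\}.
\]
Let $\Gamma$ consist of the numbers $-10\beta^k$ with $k\in\ZZ$, and of the numbers $t-w$ such that $t$ is an integer power of $\beta$, $w\in W\cup\{0,t^2/5\}$ and $w\le t/5$.

\begin{lem}\label{lem:gen}
If $x\in\Gamma$ and $y\in Y$, then $G(x,y)\in\Gamma$. If $t=\beta^{-k}$ with $k\ge0$, then $G(t-t^2/5,\,t)=t/\beta-(t/\beta)^2/5$.
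\end{lem}
\begin{proof}
Denote the four terms of $G$ by $G_1,\dots,G_4$. Both $G_1=x$ and $G_2=y/\beta$ lie in $\Gamma$.

Let $y<0$. If $x\ge y/10$, then $G_3,G_4\ge G_2$. Otherwise $x<0$ and $y>10x$. The terms $G_2,G_3,G_4$ are nonnegative combinations of $x$ and $y$ of total weight at most $2/\beta$, so they are at least $20x/\beta>x$. In both cases the minimum is $G_1$ or $G_2$.

Let $y>0$. If $x<0$, the minimum is $G_1$. Otherwise write $x=t-w$ as in the definition of $\Gamma$.
\begin{itemize}
\item If $t>y$, then $x\ge0.8\beta y>y$, so $G_3,G_4\ge G_2$.
\item If $t=y$, then $G_4\le G_2\le G_3$ and $G_2<G_1$. So $G(x,y)=t/\beta-w/\beta^2$, which lies in $\Gamma$. This case includes the second claim.
\item If $t<y$, then $0<x\le y/\beta$. Hence $G_3=y/\beta-w'$ with $0.05\,y/\beta\le w'\le0.1\,y/\beta$. Thus $w'\in W$ and $G_3\in\Gamma$. Also $G_4\ge y/\beta-y/\beta^2>G_3$.\qedhere
\end{itemize}
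\end{proof}

\subsection{Simulating a counter machine}

A two-counter machine has control states $0,\dots,m-1$ and finitely many rules $\rho=(q,I,\delta_1,\delta_2,q')$. Here $I\subseteq\{1,2\}$, $\delta_k\in\{-1,0,1\}$, and $\delta_k\ge0$ for $k\in I$. The rule is enabled in a configuration $(q,c_1,c_2)$ if $I=\{k\mid c_k=0\}$, and it leads to $(q',c_1+\delta_1,c_2+\delta_2)$. The machine \emph{accepts} $n$ if $(0,0,0)$ is reachable from $(1,n,0)$.

By Minsky's theorem~\cite[Chapter~14]{Min67}, there is a machine whose set of accepted numbers is $\Sigma^0_1$-complete. Fix one, and add a rule that leads from $(0,0,0)$ to itself.

We say that tokens $t_1,\dots,t_4$ \emph{encode} the configuration $(q,c_1,c_2)$ if
\[
t_1/t_2=B\beta^q,\qquad t_2/t_3=B\beta^{c_1},\qquad t_3/t_4=B\beta^{c_2}.
\]
To a rule $\rho=(q,I,\delta_1,\delta_2,q')$ we associate the multipliers
\begin{equation}\label{eq:mult}
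g_1=\beta^{-2m-6},\quad g_2=g_1\beta^{q-q'},\quad g_3=g_2\beta^{-\delta_1},\quad g_4=g_3\beta^{-\delta_2},\quad g_5=\beta^{-m}.
\end{equation}
They are all less than $1$, and $g_1K_6=g_5^2$. If the tokens $t_i$ encode a configuration in which $\rho$ is enabled, then the tokens $g_it_i$ encode its successor under $\rho$.

The guess for $\rho$ is computed from four numbers $y_2,\dots,y_5$. Put $\eta_i=B^{-i}\max\{0,-y_i/10\}$ and
\begin{equation}\label{eq:guess}
\begin{gathered}
p_5=\eta_5,\qquad p_4=\max\{\eta_4,Bp_5\},\\
p_{k+1}=\begin{cases}Bp_{k+2}&\text{if }k\in I\\ \max\{\eta_{k+1},B\beta p_{k+2}\}&\text{if }k\notin I\end{cases}\quad(k=2,1),\qquad p_1=B\beta^qp_2 .
\end{gathered}
\end{equation}
For $y_2,\dots,y_5\in Y$ this is a guess. If $p_1,\dots,p_4$ encode a configuration, then $\rho$ is enabled in it. Write $F^\rho(z,y_2,\dots,y_5)$ for the number $F_1(z)$ given by \eqref{eq:F}, \eqref{eq:mult} and \eqref{eq:guess}.

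The function $F^\rho$ is a minimum of finitely many linear forms with nonnegative rational coefficients. Indeed, every slope in \eqref{eq:F} exceeds every multiplier. So $F_1(z)$ is a minimum of terms $\kappa z-\sum_l\lambda_lp_l$ with constants $\kappa>0$ and $\lambda_l\ge0$. By \eqref{eq:guess}, each $-p_l$ is in turn a minimum of linear forms in $y_2,\dots,y_5$ with nonnegative coefficients. Choose an integer $d\ge0$ so large that, for every $\rho$, each linear form in $\beta^{-d}F^\rho$ has coefficient sum at most $1/4$.

Given $n$, let $\tau_1,\dots,\tau_4$ be the tokens that encode $(1,n,0)$ with $\tau_1=B^{-1}$. The min-system $\mathcal S_n$ is listed below. We write $u\leftarrow\Psi_u$, and use the name of a variable for its coordinate.
\begin{align*}
y_i&\leftarrow y_{i+1}/\beta&&(2\le i\le5,\text{ where }y_6\text{ means }y_2)\\
x&\leftarrow\min\{x',\,4/5\}\\
x'&\leftarrow G(x,y_2)\\
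\zin&\leftarrow\tau_1+\tau_2+\tau_3+\tau_4+x/\beta\\
z_\rho&\leftarrow\beta^{-d}F^\rho(z,y_2,\dots,y_5)&&(\text{one variable for each rule }\rho)\\
z&\leftarrow\min\bigl(\{\zin\}\cup\{z_\rho\mid\rho\text{ a rule}\}\bigr)
\end{align*}
It meets the requirements of Definition~\ref{def:system}, and its set of variables does not depend on $n$.

Each $y_i$ has range $Y$. The set $\Gamma$ contains $1$, $-10$ and $4/5$, so Lemma~\ref{lem:gen} gives
\begin{equation}\label{eq:Zx}
\{t-t^2/5\mid t=\beta^{-k},\ k\ge0\}\subseteq Z_x\subseteq\Gamma .
\end{equation}

Call a form $t_1+\dots+t_5-w$ \emph{spoilt} if $w\in W\cup\{0\}$. Call it \emph{intact} if all $t_i$ are nonzero, $5w$ is a power of $\beta$, and the \emph{potential}
\[
\Phi=\frac{5\,t_1w}{B^4\,t_5^2}
\]
satisfies one of the following: either $\Phi<1$, or $\Phi=1$ and $t_1,\dots,t_4$ encode a configuration reachable from $(1,n,0)$. Both properties are preserved when the whole form is multiplied by a power of $\beta$.

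\begin{lem}\label{lem:inv}
Every element of $Z_z$ has a form that is spoilt or intact.
\end{lem}
\begin{proof}
We prove this simultaneously for the ranges of $z$, $\zin$ and all $z_\rho$, by induction on their generation. The numbers $1$ and $-10$ have spoilt forms: $1$ is a token of colour $5$, and $10\in W$. Truncation at $1$, rule (ii) and the assignment to $z$ produce no other new numbers.

Consider the assignment to $\zin$. Its argument lies in $\Gamma$ by \eqref{eq:Zx}. If the argument is negative, or equals $t-w$ with $w\in W\cup\{0\}$, the result has a spoilt form. If the argument is $t-t^2/5$, the result has a form with $t_i=\tau_i$ for $i\le4$, $t_5=t/\beta$ and $w=t^2/(5\beta)$. This form encodes $(1,n,0)$ and has $\Phi=\beta/B^5=1$, so it is intact.

Consider the assignment to $z_\rho$. We may ignore the factor $\beta^{-d}$. Apply Lemma~\ref{lem:step} to a spoilt or intact form of the argument. In the first alternative the resulting form is spoilt. In the second, $w$ is multiplied by a power of $\beta$, so a spoilt form stays spoilt. For an intact form there are three cases.
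\begin{itemize}
\item If $j=1$, the whole form is multiplied by $\kappa$ and stays intact.
\item If $2\le j\le5$, then $t_1$ is multiplied by $g_1$, while $t_5$ and $w$ are multiplied by $\kappa$. The new potential is $(g_1/\kappa)\Phi<1$.
\item If $j=6$, the new potential is $(g_1K_6/g_5^2)\Phi=\Phi$. Suppose that it is $1$. Then the old tokens encode a reachable configuration. They coincide with the guess, so $\rho$ is enabled in that configuration, and the new tokens encode its successor.
\end{itemize}
In each of these three cases the resulting form is intact.
\end{proof}

Let $\Lambda=B^4+B^3+B^2+B+4/5$.

\begin{lem}\label{lem:accept}
The machine accepts $n$ iff there are $z\in Z_z$ and $y\in Y$ such that, with $\eta=-y/10$,
\begin{equation}\label{eq:target}
z<1\qquad\text{and}\qquad|z-\Lambda\eta|<\eta/100 .
\end{equation}
\end{lem}
\begin{proof}
Assume \eqref{eq:target}. Then $\eta>0$, so $\eta$ is a power of $\beta$. Take a spoilt or intact form of $z$. We claim that $t_i=B^{5-i}\eta$ for $i=1,\dots,5$. The number $p=B^{5-i}\eta$ is a token of colour $i$. If the claim holds for all smaller indices, then \eqref{eq:target} places $\sum_{l\ge i}t_l-w$ in $[0.79p,1.02p]$, and Lemma~\ref{lem:lead} gives $t_i=p$.

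It follows that $0.19\eta<w<0.21\eta$, so the form is not spoilt. It is therefore intact, which forces $w=\eta/5$ and hence $\Phi=1$. Its tokens encode $(0,0,0)$, so this configuration is reachable.

Conversely, take an accepting run. By repeating its last configuration, extend it to a length $T$ so large that, for $0\le j\le T$, the configuration $(q,c_1,c_2)$ after $j$ steps satisfies
\[
q+c_1+c_2\le h_j,\qquad\text{where }h_j=(m+6)(T-j).
\]
We show by induction on $j$ that $Z_z$ contains a number with a form that encodes this configuration and satisfies
\begin{equation}\label{eq:run}
t_1\le B^{-1},\qquad t_1/t_5=B^4\beta^{h_j},\qquad t_5/(5w)=\beta^{h_j}.
\end{equation}
In such a form, $t_4/t_5=B\beta^{h_j-q-c_1-c_2}\ge B$ and $w\le t_5/5$. Consequently $t_i\le B^{-i}$ for all $i$. The number is thus less than $1$ and is not affected by truncation.

For $j=0$, use the assignment to $\zin$ with $x=t-t^2/5$ and $t=\beta^{-h_0}$, which \eqref{eq:Zx} permits. For the induction step, let $\rho$ be the next rule of the run and choose $y_i=-10B^it_i\in Y$. Then $\eta_i=t_i$ for $2\le i\le 5$. Since $\rho$ is enabled and $t_4\ge Bt_5$, the guess \eqref{eq:guess} is $(t_1,\dots,t_5)$. By the last part of Lemma~\ref{lem:step},
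\[
\beta^{-d}\Bigl(\sum_lg_lt_l-K_6w\Bigr)\in Z_{z_\rho}\subseteq Z_z .
\]
This form encodes the next configuration. It satisfies \eqref{eq:run} for $j+1$, because $g_1/g_5=g_5/K_6=\beta^{-m-6}$.

For $j=T$ we obtain $z=\Lambda t_5<1$, and \eqref{eq:target} holds with $y=-10t_5\in Y$.
\end{proof}

\subsection{The main theorem}

It remains to turn the strict inequalities \eqref{eq:target} into one extra transition, as in the example of the introduction.

\begin{thm}\label{thm:reduction}
There are a constant $n_0$ and an algorithm that, given $n$, constructs a $\PA$ with $n_0$ states and rational probabilities, together with two states $s$ and $r$, such that the following hold.
\begin{enumerate}
\item The states $s$ and $r$ are the only two states with equal labels, and $s\sim_{\PCTL}r$.
\item If the machine fixed above does not accept $n$, then $s\sim_{\PCTL^*}r$.
\item If it accepts $n$, then some formula $\mathcal P_{\le\theta}(\psi)$ holds at $s$ and fails at $r$, where $\psi$ is built from atomic propositions by $\wedge$, $\vee$ and $\X$. The same is true with $\U$ in place of $\X$.
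\end{enumerate}
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:realize} to $\mathcal S_n$. Add two states $e$ and $e'$, each with the single transition $\frac13\mathcal D_\top+\frac23\mathcal D_\bot$, and call the resulting state set $S_0$. The old value sets are unchanged, and $V(e)=V(e')=\{0,\frac13,\frac23,1\}$.

For $f:S_0\to\mathbb R$ put $\Delta_u(f)=10f(\top)+10f(\bot)-20f(u)$ and $\eta(f)=-\Delta_{y_2}(f)/10$. Define six linear forms:
\begin{align*}
\ell_1(f)&=f(e)-f(\bot),&\ell_4(f)&=f(\top)-f(\bot)-\Delta_z(f),\\
\ell_2(f)&=f(e')-f(e),&\ell_5(f)&=\eta(f)/100+\Delta_z(f)-\Lambda\eta(f),\\
\ell_3(f)&=f(\top)-f(e'),&\ell_6(f)&=\eta(f)/100-\Delta_z(f)+\Lambda\eta(f).
\end{align*}
We claim that some test on $S_0$ makes all six positive iff the machine accepts $n$. For a test $f$, the first three are positive iff its values at $\bot,e,e',\top$ are $0,\frac13,\frac23,1$. In that case $\Delta_u(f)=10-20f(u)$, and positivity of the last three says that \eqref{eq:target} holds for $z=\Delta_z(f)$ and $y=\Delta_{y_2}(f)$. Condition \eqref{eq:target} forces both $z$ and $y$ to be less than $1$. A number less than $1$ equals $10-20v$ iff it equals $\zeta(v)$. The claim now follows from Lemmas~\ref{lem:realize} and~\ref{lem:accept}.

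Let $\mu_0$ be the uniform distribution on $S_0$. Each $\ell_k$ vanishes on constant functions. So for a small rational $\varepsilon>0$, the equations $\mu_k(f)=\mu_0(f)-\varepsilon\ell_k(f)$ define distributions $\mu_1,\dots,\mu_6$. Add a state $s$ with transitions $\mu_1,\dots,\mu_6$, and a state $r$ with transitions $\mu_0,\mu_1,\dots,\mu_6$. Label each $u\in S_0$ by its own proposition $a_u$, and label both $s$ and $r$ by a further proposition $a$. For every function $f$ we have $H_s(f)\le H_r(f)$, and
\begin{equation}\label{eq:gap}
H_s(f)<H_r(f)\iff\ell_k(f)>0\text{ for }k=1,\dots,6 .
\end{equation}

\emph{Proof of (2).} Let $\Rel$ be the equivalence that identifies only $s$ and $r$. No transition enters $s$ or $r$, so every $\Rel$-test restricts to a test on $S_0$. By the claim and \eqref{eq:gap}, $\Rel$ is a value bisimulation. Now apply Theorem~\ref{thm:char}.

\emph{Proof of (3).} Take a test $f$ on $S_0$ with $H_s(f)<H_r(f)$. Lemma~\ref{lem:tests}, for the identity on $S_0$, gives a clopen set $A\subseteq S_0^\omega$ with $\val_A=f$. The event that a path lies in $A$ after deletion of its first state has value $H_s(f)$ at $s$ and $H_r(f)$ at $r$. Put $\theta=H_s(f)$. It suffices to express this event up to a null set.

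The set $A$ is a finite union of cylinders given by nonempty words $u_1\cdots u_k$. The disjunction of the corresponding formulas $\bigwedge_i\X^ia_{u_i}$ expresses the event using only $\X$.

To use only $\U$, discard the words that cannot occur with positive probability, and cut each remaining word after its first absorbing state, if it has one. For each resulting word $u_1\cdots u_k$ put
\[
\chi_k=a_{u_k},\qquad\chi_i=a_{u_i}\wedge(a_{u_i}\U\chi_{i+1})\quad(1\le i<k),\qquad\chi_0=a\U\chi_1 .
\]
Every step from a nonabsorbing state changes the label. So, almost surely, each of these until formulas can only be fulfilled after exactly one step. The disjunction of the formulas $\chi_0$ therefore expresses the event.

\emph{Proof of (1).} We show by induction that $s$ and $r$ agree on all $\PCTL$ state formulas. Let $\psi$ be a $\PCTL$ path formula on whose state subformulas they agree. Let $A$ be the set defined by $\psi$, or its complement. As extrema are attained, it suffices to prove $\val_A(s)=\val_A(r)$.

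The sets $s^{-1}A$ and $r^{-1}A$ coincide; call this set $A'$. Up to complement, $A'$ is empty, or is defined by a state formula, or is defined by a bounded or unbounded until of two state formulas. In each case there is a single set $A''$ such that every $u^{-1}A'$ is $\emptyset$, $S^\omega$ or $A''$.

Let $f=\val_{A'}$. The states $e$ and $e'$ have the same transition, so Lemma~\ref{lem:val}(1) places both $f(e)$ and $f(e')$ in $\{0,1,H_e(\val_{A''})\}$. This excludes $0<f(e)<f(e')<1$. Hence $\ell_1(f),\ell_2(f),\ell_3(f)$ are not all positive. By \eqref{eq:gap}, $\val_A(s)=H_s(f)=H_r(f)=\val_A(r)$.
\end{proof}

\begin{thm}\label{thm:main}
Deciding whether two states of a finite $\PA$ with rational probabilities are $\PCTL^*$ equivalent is $\Pi^0_1$-complete. Hardness holds already for $\PA$s with $n_0$ states in which the two given states are $\PCTL$ equivalent and are the only two states with equal labels.
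\end{thm}
\begin{proof}
Inequivalence is recursively enumerable: enumerate the formulas with rational thresholds and check each of them at both states. Theorem~\ref{thm:reduction} reduces the complement of a $\Sigma^0_1$-complete set to equivalence.
\end{proof}

In particular, the partition of the state space into $\PCTL^*$ classes cannot be computed. We also obtain a statement about the convergence of the sequence $\sim_i$ of~\cite{SZGN13}.

\begin{cor}
No algorithm computes, from a $\PA$ with $n_0$ states and rational probabilities, an index $i$ such that ${\sim_{\PCTL^{*-}_i}}={\sim_{\PCTL^*}}$. In particular, the least such index is not bounded by any function of the number of states.
\end{cor}
\begin{proof}
Given $i$, the sets of states definable in $\PCTL^{*-}_i$ can be computed by saturation. Start with the Boolean algebra generated by the atomic propositions. Over the current algebra, path formulas of depth at most $i$ define only finitely many sets of paths. Compute their extreme probabilities, add the sets of states obtained by imposing thresholds, and close under Boolean operations. Repeat until nothing changes. Thus $\sim_{\PCTL^{*-}_i}$ is decidable uniformly in $i$, and a computable index would contradict Theorem~\ref{thm:main}.
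\end{proof}

\section{Weak bisimulation and simulations}\label{sec:weak}

In the \emph{safe} fragment of $\PCTL^*$ or of $\PCTL^*_{\backslash\X}$, disjunction is a primitive connective, negation is applied only to atomic propositions, and all probabilistic operators have the form $\mathcal P_{\le\theta}$. For such a fragment $\mathcal L$, write $r\prec_{\mathcal L}s$ if every formula of $\mathcal L$ that holds at $s$ also holds at $r$.

In~\cite[Sections~5.3, 6.2 and~6.3]{SZGN13}, the equivalence $\sim_{\PCTL^*_{\backslash\X}}$ is the logical counterpart of weak bisimulation, and the two preorders are the counterparts of strong and weak simulation.

\begin{thm}\label{thm:weak}
On finite $\PA$s with rational probabilities, each of the following relations is $\Pi^0_1$-complete: $\PCTL^*_{\backslash\X}$ equivalence, the preorder of safe $\PCTL^*$, and the preorder of safe $\PCTL^*_{\backslash\X}$. Hardness holds under the restrictions of Theorem~\ref{thm:main}.
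\end{thm}
\begin{proof}
Membership follows by enumerating formulas, as before. For hardness, consider the $\PA$ of Theorem~\ref{thm:reduction}. If $n$ is not accepted, then $s\sim_{\PCTL^*}r$, so the pair $(r,s)$ belongs to all three relations. If $n$ is accepted, the formula with $\U$ in part (3) is safe and contains no $\X$. It holds at $s$ and fails at $r$, so $(r,s)$ belongs to none of them.
\end{proof}

\section{Related work}\label{sec:related}

The closest work is~\cite{SZGN13}, which answered Segala's request~\cite{Seg95} for a behavioural equivalence that is complete for these logics. The agreement of $\PCTL^*$ equivalence with its until-free approximations is stated there, and our use of formulas that define equivalence classes follows that paper. Theorem~\ref{thm:char} adds the one-step description through value sets and the extension to Borel properties. We know of no earlier decidability or undecidability result for $\PCTL^*$ equivalence on general finite $\PA$s.

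Several equivalences choose an observation first and a matching transition afterwards. De Alfaro, Majumdar, Raman and Stoelinga~\cite{dAMRS07} use this order of quantifiers in their a priori metric. With sets of states as observations it gives the strong $1$-depth bisimulation of~\cite{SZGN13}, which is too coarse for $\PCTL^*$; see also the group-by-group bisimilarities of Bernardo, De Nicola and Loreti~\cite{BDL15}. With all real-valued functions it gives Mio's upper-expectation bisimilarity~\cite{Mio13}, which on finite automata is $\sim_{\mathsf P}$. The convexity argument at the end of the proof of Theorem~\ref{thm:atomless} is the one behind that coincidence. Value bisimulation lies between these two choices: its observations are the functions that the automaton itself can produce.

Completeness of standard bisimulations is known in some other models. Desharnais, Gupta, Jagadeesan and Panangaden~\cite{DGJP10} prove it for weak bisimulation on alternating automata, using compactness and continuity arguments related to Lemma~\ref{lem:val}(2). Song, Zhang and Godskesen~\cite{SZG12} prove it for $\mathsf{CSL}^*$ on continuous-time Markov decision processes. Theorem~\ref{thm:atomless} is a discrete-time analogue of the latter result.

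Fijalkow, Kiefer and Shirmohammadi~\cite{FKS15} show that trace refinement for labelled Markov decision processes is undecidable. That relation asks for one scheduler that matches a whole trace distribution. Their reduction is from Rabin's probabilistic automata, whose current state is not revealed by the trace. In our automata the label determines the state from the first step on.

The simulation of machines by piecewise affine maps goes back at least to Koiran, Cosnard and Garzon~\cite{KCG94}. Varonka and Watanabe~\cite{VW25} study reachability for Bellman operators, where one vector of values evolves deterministically. In Definition~\ref{def:value} the coordinates are instead recombined freely at every step, so no correlation between them survives. Allowing errors that move a quantity in one direction only, and excluding them by a final check, is a familiar device in lower bounds for Petri nets; see for example~\cite{CLLLM19}. The potential $\Phi$ uses this idea.

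\section{Conclusion and future work}\label{sec:concl}

On finite probabilistic automata, $\PCTL^*$ equivalence is a one-step bisimulation whose observations are drawn from inductively defined sets of values. On atomless automata these sets are dense, and the equivalence is strong probabilistic bisimilarity. In general they can encode the runs of a counter machine, and the equivalence is undecidable.

We have not tried to minimize $n_0$, and it would be interesting to know how many states undecidability requires. Our construction also has cycles through nonabsorbing states with several transitions. We leave open whether equivalence is decidable when the states with more than one transition lie on no cycle.

\end{document}
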